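# Local Robustness of Bayesian Inference from Two Posterior Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of J. Q. Smith bounds the variation distance between two posteriors that share an arbitrary observed likelihood. The bound depends on the relative smoothness of the priors, on their tails and on the concentration of one posterior. Here it is proved by a single chain of inequalities, which compares the density ratio at two independent draws from that posterior. No conditional densities or auxiliary lemmas are needed. The argument treats both of Smith's tail conditions together, yields the uniform limit statement and slightly reduces the stated constants. It also replaces the rate $n^{-1/3}$ that he obtains from a posterior variance of order $1/n$ by $n^{-1/2}$.

## 1 Introduction

Let $f_0$ be the prior density with which an analysis is carried out, and let $g_0$ be the one that expresses the analyst's beliefs exactly. Following Smith [8], call these the *functioning* and *genuine* priors, and write $f_n$ and $g_n$ for their posteriors given the same data. The cost of using one in place of the other is measured by the variation distance $d_V(f_n,g_n)=\int|f_n-g_n|$, which controls the error in every bounded expected utility.

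Gustafson and Wasserman [5] showed that the worst ratio of posterior to prior variation distance can diverge with the sample size. The main result of [8], its Theorem 10, shows that the posterior distance itself is nevertheless small under three conditions. The ratio $g_0/f_0$ must vary little on some ball, it must be controlled elsewhere, and $f_n$ must put most of its mass on the ball. Theorem 17 of [8] is a variant with a different tail condition. The theory is developed further in [9] and [10]. Its three conditions have an ancestor in the principle of stable estimation of Edwards, Lindman and Savage [4], which Dickey [3] extended to non-uniform approximating priors.

The proof in [8] begins by conditioning both posteriors on the ball. Most of the work then goes into undoing this conditioning, because the two posteriors give the ball different masses. We avoid that step. If $g_n=uf_n$ and $X,Y$ are independent with density $f_n$, then $\mathbb Eu(Y)=1$, and so

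$$
d_V(f_n,g_n)=\mathbb E\,|u(X)-\mathbb Eu(Y)|\le \mathbb E\,|u(X)-u(Y)|. \tag{1}
$$

Smith's hypotheses bound the difference on the right directly.

Inequality (1) is the classical symmetrisation inequality. Its closest relative in Bayesian theory that we know of occurs in proofs of the Bernstein-von Mises theorem: see van der Vaart [11, Theorem 10.1], Kleijn and van der Vaart [6] and Avella Medina et al. [1, Lemma 4]. There Jensen's inequality is applied to cross ratios of two densities *after* both have been renormalised on a bounded set. The contribution here is to apply it *before* any localisation, which removes the remaining steps.

Section 2 records the hypotheses. Section 3 states the theorem and the improved rate. Section 4 gives examples that mark the limits of the result and compares the proofs. The Appendix contains the complete proofs, which use nothing from the papers cited.

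## 2 Density ratio neighbourhoods and smoothness

As in [8], the priors have a common support. Let $\Theta\subseteq\mathbb R^d$ be the set on which they are positive. The observed likelihood $\ell_n$ is any non-negative measurable function for which

$$
p_f=\int_\Theta \ell_nf_0,\qquad p_g=\int_\Theta \ell_ng_0
$$

are finite and positive. The posteriors are $f_n=\ell_nf_0/p_f$ and $g_n=\ell_ng_0/p_g$. Nothing is assumed about how the data arose, and $\ell_n$ may have zeros.

Write $B(\theta_0,\rho)=\{\theta\in\Theta:\|\theta-\theta_0\|<\rho\}$. Let $F_n$ be the distribution with density $f_n$, and put

$$
\alpha_n(\rho)=F_n\big(\Theta\setminus B(\theta_0,\rho)\big).
$$

**Definition 1** ([2], [8]) *The DeRobertis separation of $f$ and $g$ on a set $A\subseteq\Theta$ is*

$$
d_A^R(f,g)=\sup_{\theta,\phi\in A}\frac{g(\theta)f(\phi)}{f(\theta)g(\phi)}-1 .
$$

*The subscript is omitted when $A=\Theta$.*

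Smoothness is described by a pair $(M,p)$. For $0<p\le2$, $M$ is a constant and we put $\omega(\rho)=M\rho^{p/2}$. For $p=0$, as in Section 4 of [8], $M$ stands for a modulus of continuity. This is a fixed function $\omega$ with values in $[0,\infty]$ such that $\omega(\rho)\to0$ as $\rho\to0$.

**Definition 2** *Given a set $\Theta_0$ of centres, $\mathcal F(\Theta_0,M,p)$ consists of the positive functions $h$ such that, for all $\theta_0\in\Theta_0$ and $\rho>0$,*

$$
|\log h(\theta)-\log h(\phi)|\le\omega(\rho)\qquad\text{whenever }\theta,\phi\in B(\theta_0,\rho). \tag{2}
$$

**Notation 3** *Fix $f_0$. Consider the priors $g_0$ for which $f_0=f'k$ and $g_0=g'k$ for some function $k$ and some $f',g'\in\mathcal F(\Theta_0,M,p)$. Among these, for finite constants $\Delta,c,\Lambda$,*

- *$\mathcal N$ is the set with $d^R(f_0,g_0)\le\Delta$;*
- *$\mathcal N_n'$ is the set with $g_0\le\Lambda f_0$ and $p_f\le c\,p_g$.*

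These correspond to Notations 9 and 16 of [8]. The condition there that $g_0$ is "not $c$-rejectable", for $c\ge1$, is defined as $p_g/p_f\ge c$ but used as $p_f/p_g\le c$. The first form implies the second, so $\mathcal N_n'$ covers both.

## 3 Bounds on the posterior variation distance

### 3.1 Bounds from the mass of a ball

**Theorem 4** *Let $0\le p\le2$, and let $(\mathcal G_n,K)$ be either $(\mathcal N,\Delta)$ or $(\mathcal N_n',c\Lambda)$. For every $n$ and every $\theta_0\in\Theta_0$,*

$$
\sup_{g_0\in\mathcal G_n}d_V(f_n,g_n)\le\inf_{\rho>0}\left\{e^{2\omega(\rho)}-1+2K\alpha_n(\rho)\right\}. \tag{3}
$$

*If $F_n$ tends weakly to the point mass at some $\theta_0\in\Theta_0$, then*

$$
\lim_{n\to\infty}\ \sup_{g_0\in\mathcal G_n}d_V(f_n,g_n)=0. \tag{4}
$$

The proof is in the Appendix.

This contains Theorems 10 and 17 of [8]. For $p>0$ the local term in (3) is Smith's $\exp\{2M\rho^{p/2}\}-1$. His statements have $1+K$ in place of $K$, allow $\alpha_n(\rho)$ to be any upper bound for the mass outside the ball, and admit only balls contained in $\Theta_0$. Each of these changes can only increase the right side.

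The centre in (3) may depend on the data. For (4) one may take $\Theta_0=\{\theta_0\}$, so that smoothness is needed only about the limit point.

### 3.2 Bounds from a second moment

Since (1) does not refer to a particular ball, the radius can be chosen after the two draws are made. This gives a better rate.

**Theorem 5** *In the setting of Theorem 4 let $p>0$, let $\theta_0\in\Theta_0$, and suppose that $s_n^2=\int\|\theta-\theta_0\|^2f_n(\theta)\,d\theta$ is finite. Then*

$$
\sup_{g_0\in\mathcal G_n}d_V(f_n,g_n)\le 2M(1+K)\,(2s_n^2)^{p/4}. \tag{5}
$$

*If (2) is assumed only for $\rho\le\rho_0$, the bound holds with $2Ks_n^2/\rho_0^2$ added.*

This too is proved in the Appendix.

For $p=2$, Example 12 of [8] uses Chebychev's inequality to obtain the order $s_n^{2/3}$, whereas (5) has order $s_n$. When $s_n^2$ is of order $1/n$, these rates are $n^{-1/3}$ and $n^{-1/2}$. Related one dimensional bounds in Wasserstein distance were obtained through Stein's method by Ley, Reinert and Swan [7].

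## 4 Examples and comparisons

### 4.1 Sinusoidal perturbations of a uniform prior

Take $\Theta=\Theta_0=(-\pi,\pi)$ and, for a positive integer $j$,

$$
f_0(\theta)=\frac1{2\pi},\qquad g_0(\theta)=\frac{1+\frac12\sin j\theta}{2\pi}.
$$

The derivative of $\log g_0$ is at most $j$ in modulus, and $g_0\in\mathcal N$ with $\Delta=2$, $M=2j$ and $p=2$. If $\ell_n$ is even then $p_g=p_f$, so that

$$
d_V(f_n,g_n)=\tfrac12\,\mathbb E\,|\sin jX|,\qquad X\sim F_n. \tag{6}
$$

**Example 6 (The rate)** Let $j=1$, $\theta_0=0$, and let $\ell_n$ be the indicator of $(-\pi/n,\pi/n)$. Then $s_n=\pi/(\sqrt3\,n)$, and (6) equals

$$
\frac n{2\pi}\Big(1-\cos\frac\pi n\Big)\sim\frac{\pi}{4n}.
$$

So for $p=2$ the order $s_n$ in (5) cannot be improved.

**Example 7 (The case $p=0$)** Keep these likelihoods but take $j=n$. Then (6) equals $1/\pi$ for every $n$, although each $\log g_0$ is uniformly continuous and $F_n$ tends to a point mass. Thus the uniform statement (4) would be false without a common modulus of continuity. For a single prior no common modulus is needed: apply Theorem 4 with $\omega$ equal to the larger of the moduli of $\log f'$ and $\log g'$.

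**Example 8 (Several balls)** Theorem 18 of [8] concerns $m$ disjoint balls and multiplies the local term by $m$. As printed, its hypothesis makes $\alpha_n$ at least the mass outside one of the balls, so it follows from (3). Its proof and application, however, treat $\alpha_n$ as the mass outside their union. On that reading it fails.

To see this, let $j=1$ and let $\ell_n$ be the indicator of the union of the two balls of radius $1/n$ about $\pm\pi/2$. The proposed bound is $2(e^{4/n}-1)$, which tends to $0$. But (6) equals $\frac n2\sin\frac1n$, which tends to $\frac12$. Smoothness within each ball does not control the relative weights of the balls.

### 4.2 Discussion

The argument in [8], contained in its Lemmas 24 and 26 and Theorems 27 and 28, has four stages.

1. Show that the local separation is unchanged by conditioning and by Bayesian updating.
2. Bound the distance between the two posteriors conditioned on the ball.
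3. Restore the two masses of the ball, and bound their difference by an integral over its complement.
4. Estimate that integral, which involves the genuine posterior, separately under each tail condition.

The Jensen argument of [11], [6] and [1] handles the second stage, but leaves the masses of the ball to be restored and the tails to be estimated.

In the proof below, all that remains of the first stage is Bayes' rule, and the other three are replaced by the chain (7). No density is conditioned, and the mass that $g_n$ gives to the ball never appears. The factor $2$ in the tail term simply counts the two draws that might miss the ball. This comparison concerns the arguments just named; the full texts of [9] and [10] were not available to us.

The shape of the ball plays no part in (7). Under either tail condition, on any parameter space and for any non-empty measurable set $A$, the same chain gives

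$$
d_V(f_n,g_n)\le d^R_A(f_0,g_0)+2K\,F_n(\Theta\setminus A).
$$

In particular this is a valid bound for several balls, provided that the separation is taken over their union.

## 5 Appendix

**Proof of Theorem 4.** Fix $g_0\in\mathcal G_n$ and $\rho>0$ with $\omega(\rho)<\infty$. Put $B=B(\theta_0,\rho)$, $\delta=e^{2\omega(\rho)}-1$ and

$$
u=\frac{p_f\,g_0}{p_g\,f_0},\qquad\text{so that}\qquad g_n=uf_n .
$$

Let $X,Y$ be independent with density $f_n$. Then $\mathbb Eu(Y)=\int g_n=1$. The hypotheses give two facts about $u$.

- *Two values of $u$ on $B$ differ by at most $\delta$ times the smaller.* Indeed $u$ is a constant multiple of $g'/f'$, so by (2) their ratio is at most $e^{2\omega(\rho)}=1+\delta$.
- *Any two values of $u$ differ by at most $K$.* In $\mathcal N_n'$ we have $0<u\le c\Lambda$. In $\mathcal N$ we have $\sup u-\inf u\le\Delta\inf u\le\Delta\,\mathbb Eu(Y)=\Delta$.

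Apply Jensen's inequality in $Y$. Then use the first fact when both draws lie in $B$, and the second otherwise:

$$
\begin{aligned}
d_V(f_n,g_n)=\mathbb E\,|u(X)-\mathbb Eu(Y)|
&\le\mathbb E\,|u(X)-u(Y)|\\
&\le\delta\,\mathbb Eu(Y)+K\,\mathbb P(X\notin B\text{ or }Y\notin B)\\
&\le\delta+2K\alpha_n(\rho).
\end{aligned}\tag{7}
$$

This proves (3). If $F_n$ tends weakly to the point mass at $\theta_0$, then $\alpha_n(\rho)\to0$ for each fixed $\rho$. The bound (7) does not depend on $g_0$, so letting $n\to\infty$ and then $\rho\to0$ proves (4). ■

**Proof of Theorem 5.** Keep $u,X,Y$ as above. Let $R=\max\{\|X-\theta_0\|,\|Y-\theta_0\|\}$, so that $\mathbb ER^2\le2s_n^2$. Letting $\rho$ decrease to $R$ in (2) gives

$$
|\log u(X)-\log u(Y)|\le2MR^{p/2}.
$$

Since $u\le\inf u+K\le1+K$, the mean value theorem for the exponential yields

$$
|u(X)-u(Y)|\le2M(1+K)R^{p/2}. \tag{8}
$$

By concavity $\mathbb ER^{p/2}\le(\mathbb ER^2)^{p/4}$, so substituting (8) in (1) proves (5).

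If (2) holds only for $\rho\le\rho_0$, use (8) on the event $R<\rho_0$. On its complement, whose probability is at most $2s_n^2/\rho_0^2$ by Markov's inequality, use $|u(X)-u(Y)|\le K$. ■
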